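\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\prob}[1]{\Pr\left[#1\right]}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\loses}{i\text{ loses}}

\begin{document}
\title{A Simple Welfare Guarantee for First Price Auctions\\ with Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that every Bayes-Nash equilibrium of the single-item first-price auction obtains at least $3/4$ of the optimal welfare, provided values are independent and values and bids are nonnegative. This implies the $.743$ guarantee of \citet{HTW18}, whose proof ends in a numerical optimization. The tight constant is known to be $1-1/e^2\approx .865$, but its proofs rest on a structure theory for equilibrium bid distributions. Our proof needs neither numerics nor that theory. We condition on the winning bid and compare two best response inequalities, and the constant comes from $p(1-p)\leq 1/4$.
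\end{abstract}

\section{Introduction}

A \emph{price of anarchy} bound certifies that all equilibria of a mechanism have high welfare, even when no one can write those equilibria down. For the first-price auction, \citet{ST13} showed with a brief deviation argument that equilibria obtain a $1-1/e\approx .63$ fraction of the optimal welfare. When values may be correlated, this constant is best possible \citep{S14}.

Independent values permit better guarantees, but these have been harder to prove. \citet{HTW18} were the first to pass $1-1/e$, reaching $.743$ through an optimization problem that they solve numerically. \citet{JL23} then found the tight constant, $1-1/e^2$. \citet{CJLT26} recently shortened the proof of that guarantee a great deal, while retaining its structural analysis of equilibria.

We prove the theorem of \citet{HTW18}, with a slightly better constant, directly from the definition of equilibrium:

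\begin{theorem}\label{thm:main}
Consider a single-item first-price auction with independent nonnegative values, nonnegative bids, and any bid-based tie-breaking rule. In every Bayes-Nash equilibrium, pure or mixed, the expected welfare is at least $3/4$ of the optimal expected welfare.
\end{theorem}

The constant is weaker than the tight one, and the contribution is the simplicity of the proof. Beyond basic probability, it uses only Lebesgue's differentiation theorem.

\subsection{Approach}

Fix the winning bid $b$. Let $V$ be the highest value at which some agent, say $i$, would bid below $b$, and let $p$ be the probability that $i$ is the winner given that the winning bid is $b$. Welfare is lost only to the extent that the winner's value falls short of $V$. If $i$ wins, there is no shortfall. If someone else wins, we show that their value is at least $(1-p)V$. The reason is that $i$ already faces a $1-p$ share of all the competition near $b$, so no other agent can have much more to gain from raising a bid. A shortfall of at most $pV$ therefore occurs with probability at most $1-p$, and the expected shortfall is at most $V/4$.

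\subsection{Structure}

Section~\ref{sec:related} compares this argument with earlier ones, and Section~\ref{sec:prelims} sets up the model. Section~\ref{sec:warmup}, which is only motivation, carries out the calculation for smooth equilibria. Section~\ref{sec:winners} bounds the winner's value in an arbitrary equilibrium, and Section~\ref{sec:mainproof} deduces Theorem~\ref{thm:main}. Two routine verifications appear in the appendix.

\section{Related Work}
\label{sec:related}

That first-price equilibria can be inefficient goes back to \citet{V61}. The $1-1/e$ guarantee of \citet{ST13} is an instance of the smoothness method, surveyed by \citet{RST17}.

\citet{HTW18} introduced the idea of bounding a winner's value by playing the winner's best response inequality against that of a higher-valued loser, using independence to relate the two. Our Lemma~\ref{lem:compare} is a variant of this idea. They condition on the highest-valued agent and that agent's value. They must then integrate over the threshold bid, minimize over the agent's utility, average over the agent's quantile, and minimize again. Conditioning on the winning bid replaces these steps with one quadratic inequality.

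\citet{JL23} describe an equilibrium by its bid distributions and by maps $\varphi_i$ from bids back to values. They also use a surrogate map, which bounds the value of any winner from below. Their guarantee comes from a sequence of reductions followed by a variational analysis.

The closest work to ours is the note of \citet{CJLT26}. Its Lemma~5 also splits the welfare loss according to the winning bid, singles out the agent with the largest $\varphi_i(b)$, and bounds the other winners by the surrogate. These are the ingredients of our Section~\ref{sec:warmup}, and the constant $3/4$ could be extracted from that lemma as well. The note goes on to the tight constant, using stochastic dominance and a potential function. However, it imports three propositions from Section~2 of \citet{JL23}. These supply absolute continuity of the bid distributions, positivity of densities, monotonicity of the surrogate, the relation between values and the maps $\varphi_i$, and efficiency at the lowest winning bid. We neither assume nor reprove these facts. Our Lemmas~\ref{lem:compare} and~\ref{lem:local} make them unnecessary, because they concern probabilities of intervals of bids and hold regardless of atoms or gaps.

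\section{Technical Preliminaries}
\label{sec:prelims}

One item is sold to $n\geq 2$ agents. (With one agent there is nothing to prove.) Agent $i$ has a private value $v_i\geq 0$ and submits a bid $b_i\geq 0$, which may depend on $v_i$ and on private randomness. The pairs $(v_i,b_i)$ are independent across agents, and the value distributions are otherwise arbitrary. A highest bidder wins and pays their bid. Ties are broken by any rule, possibly randomized, that looks only at the bids.

Let $\tilde x_i(t)$ be the probability that $i$ wins with a bid of $t$. The strategies form a \emph{Bayes-Nash equilibrium} if, for each $i$, almost surely $b_i$ maximizes $(v_i-t)\tilde x_i(t)$ over $t\geq 0$. We fix such an equilibrium throughout. Write $M=\max_i b_i$ for the winning bid and $W$ for the winner's value. The equilibrium welfare is $\ex{W}$, and the optimal welfare is $\ex{\max_i v_i}$.

Agent $i$'s \emph{threshold bid} is $\tau_i=\max_{k\neq i}b_k$. It is independent of $(v_i,b_i)$, and we denote its CDF by $G_i$. If $i$ won all ties, then bidding $t$ with value $v$ would yield utility
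\[
U_i(v,t)=(v-t)\,G_i(t).
\]
Call a bid \emph{optimal for $i$ at value $v$} if it maximizes $U_i(v,\cdot)$ over $[0,\infty)$. An agent can always settle a tie by bidding slightly more, which gives the following standard observation.

\begin{lemma}\label{lem:ties}
Almost surely, both of the following hold.
\begin{enumerate}
\item[(a)] $W\geq M$, and $M$ is optimal for the winner at value $W$.
\item[(b)] Every loser $i$ with $v_i>M$ has $b_i<M$, and $b_i$ is optimal for $i$ at value $v_i$.
\end{enumerate}
\end{lemma}

We use Lebesgue's differentiation theorem in the form below, which is valid for any real random variable $M$. ``Almost every $b$'' always refers to the distribution of $M$.

\begin{lemma}[Lebesgue]\label{lem:lebesgue}
Let $A$ be an event. For almost every $b$, we have $\prob{c<M\leq b}>0$ for all $c<b$, and
\[
\lim_{c\uparrow b}\,\prob{A\mid c<M\leq b}=\prob{A\mid M=b}.
\]
\end{lemma}

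Each lemma is verified in one paragraph in the appendix.

\section{Warmup: Smooth Equilibria}
\label{sec:warmup}

In this section only, suppose that strategies are pure and strictly increasing. Suppose also that each agent $k$ bids $b>0$ at some value $\varphi_k$, and that each bid CDF $B_k$ has a positive derivative at $b$. Put $h_k=B_k'(b)/B_k(b)$ and $h=\sum_k h_k$. Given $M=b$, agent $k$ wins with probability $h_k/h$. The first-order condition for agent $k$ reads $\varphi_k-b=1/(h-h_k)$.

Let $i$ be the agent with the largest $\varphi_i$, and let $p=h_i/h$. Given $M=b$, no value exceeds $\varphi_i$. Every agent $j$ satisfies
\[
\varphi_j-b\;\geq\; 1/h\;=\;(1-p)(\varphi_i-b),
\]
and hence $\varphi_j\geq(1-p)\varphi_i$. The winner's expected value given $M=b$ is thus at least
\[
p\,\varphi_i+(1-p)^2\varphi_i=\big(1-p(1-p)\big)\varphi_i\geq\tfrac34\,\varphi_i.
\]

\paragraph{Discussion:} This calculation does not prove Theorem~\ref{thm:main}. In general, bid distributions can have atoms, and the highest-valued agent might never bid near $b$, in which case that agent has no first-order condition there. The next section avoids both problems by comparing two bids a positive distance apart.

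\section{Value Lower Bounds for Winning Agents}
\label{sec:winners}

In this section $v$ and $w$ are fixed numbers, and probabilities refer to a run of the auction in equilibrium. The first lemma compares an agent who prefers a low bid with an agent who prefers a high one. Independence lets us write the cost of raising the bid in the same way for both.

\begin{lemma}\label{lem:compare}
Let $0\leq a<b$ with $\prob{M\leq b}>0$, and let $v,w\geq b$. Suppose that $U_i(v,a)\geq U_i(v,b)$ and $U_j(w,b)\geq U_j(w,a)$. Then
\[
w\geq v\cdot\prob{\loses\mid a<M\leq b}.
\]
If $j=i$, then $w\geq v$.
\end{lemma}

\begin{proof}
For any agent $k$ and value $y$,
\[
U_k(y,b)-U_k(y,a)=(y-a)\prob{a<\tau_k\leq b}-(b-a)\prob{\tau_k\leq b}.
\]
Multiply by $\prob{b_k\leq b}$. Since $b_k$ and $\tau_k$ are independent and $M=\max(b_k,\tau_k)$, the right-hand side becomes $(y-a)\prob{\tau_k>a,\ M\leq b}-(b-a)\prob{M\leq b}$. The last term does not depend on $k$, so the two hypotheses chain together:
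\begin{equation}\label{eq:chain}
(v-a)\prob{\tau_i>a,\ M\leq b}\;\leq\;(b-a)\prob{M\leq b}\;\leq\;(w-a)\prob{\tau_j>a,\ M\leq b}.
\end{equation}
The middle term is positive, so the probability on the right is positive. If $j=i$, we cancel it and obtain $w\geq v$. In general, $\tau_i=M$ whenever $i$ loses, and $\tau_j\leq M$ always. Hence (\ref{eq:chain}) gives
\[
(v-a)\prob{\loses,\ a<M\leq b}\leq (w-a)\prob{a<M\leq b}.
\]
With $\pi=\prob{\loses\mid a<M\leq b}$, this says that $w\geq \pi v+(1-\pi)a\geq\pi v$.
\end{proof}

We want to use this bound on arbitrarily short intervals, although $i$'s own bid may lie far below $b$. The usual single-crossing argument lets us move the left endpoint.

\begin{lemma}\label{lem:local}
Let $0\leq a\leq c<b$ with $\prob{c<M\leq b}>0$. Suppose that $a$ is optimal for $i$ at value $v\geq 0$, and that $b$ is optimal for $j$ at value $w\geq b$. Then
\[
w\geq v\cdot\prob{\loses\mid c<M\leq b}.
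\]
If $j=i$, then $w\geq v$.
\end{lemma}

\begin{proof}
Assume $v>b$, since otherwise $w\geq v$. Let $a'$ be the largest bid in $[a,c]$ with $U_i(v,a')\geq U_i(v,b)$. It exists because $a$ qualifies and because $U_i(v,\cdot)$ can only jump upward on $[a,c]$.

Consider any $t\in(a',c]$. We have
\[
U_i(v,t)<U_i(v,b)\leq U_i(v,a')\qquad\text{and}\qquad G_i(a')\leq G_i(t)\leq G_i(b).
\]
The utility of a bid $s$ is affine in the value, with slope $G_i(s)$. Thus $b$ is strictly better than $t$ at all values at least $v$, and $a'$ is strictly better than $t$ at all values at most $v$. So $t$ is not optimal for $i$ at any value. By Lemma~\ref{lem:ties}(a), $i$ almost surely loses when $a'<M\leq c$, and therefore
\[
\prob{\loses\mid a'<M\leq b}\geq\prob{\loses\mid c<M\leq b}.
\]
Both claims now follow from Lemma~\ref{lem:compare}, applied to the bids $a'$ and $b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
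\label{sec:mainproof}

We prove the guarantee separately at almost every winning bid.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $b$ such that Lemma~\ref{lem:lebesgue} applies to each of the $n$ events ``$k$ loses'', and such that the conclusions of Lemma~\ref{lem:ties} hold almost surely given $M=b$. Almost every $b$ qualifies.

For each agent $k$, let $V_k$ be the supremum of the values at which $k$ has an optimal bid strictly below $b$, or $0$ if there are none. Choose an agent $i$ with the largest $V_i$, and put
\[
V=V_i,\qquad p=\prob{i\text{ wins}\mid M=b}.
\]
Note that $i$, $V$ and $p$ depend only on $b$.

Now condition on $M=b$. By Lemma~\ref{lem:ties}(a), we may apply Lemma~\ref{lem:local} with the winner as $j$, with $w=W$, and with any value $v$ at which $i$ has an optimal bid below $b$. Letting $c\uparrow b$ and then taking the supremum over $v$, we find that almost surely
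\[
W\geq V\ \text{ if $i$ wins},\qquad\quad W\geq(1-p)V\ \text{ if $i$ loses}.
\]
In particular $V$ is finite, by the first inequality if $p>0$ and by the second if $p=0$. The shortfall $D=\max(V-W,0)$ is zero when $i$ wins and at most $pV$ when $i$ loses, so
\begin{equation}\label{eq:shortfall}
\ex{D\mid M=b}\leq p(1-p)V\leq V/4.
\end{equation}

We use (\ref{eq:shortfall}) twice. First, $W\geq V-D$, so $\ex{W\mid M=b}\geq 3V/4$. Second, an agent whose value exceeds $W$ is a loser whose value exceeds $b$. By Lemma~\ref{lem:ties}(b), that agent has an optimal bid below $b$, and so has value at most $V$. Hence $\max_k v_k\leq W+D$, and
\[
\ex{\max\nolimits_k v_k\mid M=b}\;\leq\;\ex{W\mid M=b}+V/4\;\leq\;\tfrac43\,\ex{W\mid M=b}.
\]
Averaging over $b$ gives $\ex{W}\geq\tfrac34\,\ex{\max_k v_k}$.
\end{proof}

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Condition on a pair $(v_i,b_i)$ that satisfies the equilibrium condition, and let $u=(v_i-b_i)\tilde x_i(b_i)$. Deviating to $0$ shows that $u\geq 0$. Moreover, $u\geq U_i(v_i,t)$ for every $t\geq 0$. For $t\geq v_i$ this follows from $u\geq 0$. For $t<v_i$ it follows by deviating to $t+\varepsilon$, which wins whenever $\tau_i\leq t$, and letting $\varepsilon\downarrow 0$. Note also that $\tilde x_i(b_i)\leq G_i(b_i)$. If $v_i<b_i$, then $u\geq0$ forces $\tilde x_i(b_i)=0$, so $i$ almost surely loses. If $v_i\geq b_i$, then $U_i(v_i,b_i)\geq u$, so $b_i$ is optimal for $i$ at value $v_i$. These two facts give (a) and the optimality claim in (b). Finally, if $v_i>b_i$, then taking $t=b_i$ gives $\tilde x_i(b_i)=G_i(b_i)$, so $i$ almost surely wins whenever $b_i=M$. This gives the rest of (b).
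\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lebesgue}]
The textbook theorem \citep[Chapter~7]{R87} states that if $g$ is integrable on $(0,1)$, then $\frac{1}{z-y}\int_y^z g\to g(z)$ as $y\uparrow z$, for Lebesgue-almost every $z$. Let $B$ be the CDF of $M$ and let $Q(z)=\min\{t:B(t)\geq z\}$, so that $Q$ maps a uniform $z\in(0,1)$ to a copy of $M$. Put $g(z)=\prob{A\mid M=Q(z)}$. Since $c<Q(z)\leq b$ exactly when $B(c)<z\leq B(b)$, we have $\prob{A,\ c<M\leq b}=\int_{B(c)}^{B(b)}g$. Now take $b=Q(z)$. For every $c<b$ we have $B(c)<z\leq B(b)$, which is the positivity claim. If $b$ is an atom of $M$, the limit holds because the events $\{c<M\leq b\}$ decrease to $\{M=b\}$. Otherwise $B(c)\uparrow B(b)=z$, and the textbook theorem gives the limit for almost every such $z$.
\end{proof}

\end{document}
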